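# Most Efficient Continued Fractions For Almost Every Symmetric Matrix Of Size At Least Four, With Application To Square Roots And Riccati Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Continued fractions are studied whose terms are integer symmetric $n\times n$ matrices, positive definite after the first. Their convergents are nested upper and lower bounds. For $n\ge4$, almost every real symmetric matrix is shown to have such an expansion in which $N$ terms give $((n-1)/2)^{N+o(N)}$ correct decimals, and to have none of higher order. For $n\le3$, almost every matrix has no expansion in which the number of decimals grows exponentially. The results apply to square roots and Riccati solutions for almost all data. For rational Riccati equations with positive definite weights, a criterion is given for an integer symplectic recursion with the same steady state.

## I. Introduction

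Repperger [1] derived a matrix continued fraction for the square root of a positive definite matrix and showed that its convergents bound the answer from both sides. His model was Euclid's algorithm, which he called the "most efficient" expansion because it gives the most decimals for the fewest positive integer terms. He observed that this notion does not carry over readily to matrices. He therefore used terms that are in general not integers, and the resulting convergence is linear.

The question left behind has two halves. Can a symmetric matrix be expanded with positive definite integer terms at all? If so, how many decimals can $N$ terms give? For almost every scalar, Lévy's theorem [2] gives about $1.03N$ decimals. This paper answers both questions for almost every matrix of size $n\ge4$. Expansions exist, and the best ones converge with order exactly $(n-1)/2$. Thus size five has the order of Newton's method, and size seven has cubic order. Efficiency here counts terms, as in [1]. The terms grow rapidly, and no claim is made about arithmetic cost.

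Earlier work on positive definite continued fractions and Riccati recursions starts from given or random terms and proves convergence [3,4], most recently in the wider setting of convex bodies [5]. Expansions of a given point, with periodicity theorems, are known on boundaries of hyperbolic spaces [6] and along closed geodesics [7]. Sharp approximation theorems are known for subspaces [8] and for symmetric matrices [9]. These concern individual approximants, which need not be ordered or linked by a continued fraction. We know of no earlier almost-everywhere existence theorem or optimal rate for positive definite integer expansions with $n\ge2$.

The proofs draw on three known methods. Second moments have been used to find small values of random polynomials [10,11]. Singular integer symmetric matrices were counted in [12], and we need a count of matrices that are only close to rank one. Our averaging over sublattices is in the spirit of [13].

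There are four parts. Part I defines the expansions and shows why the integer part cannot simply be copied from the scalar case. Part II gives an algorithm. Part III shows that its order is optimal. Part IV treats square roots and Riccati equations. The longer proofs are in the appendices.

## II. Part I: Euclid's Algorithm For Symmetric Matrices

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices and $\mathcal P$ its positive definite cone. Let $\Lambda$ be the lattice of integer matrices in $\mathcal S$, and put $\Lambda^+=\Lambda\cap\mathcal P$. Matrix inequalities refer to this cone, and $\|\cdot\|$ is the spectral norm. Lebesgue measure is normalized so that $\mathcal S/\Lambda$ has volume one. Write

$$d=\frac{n(n+1)}2,\qquad b=\frac{n-1}2,\qquad M[g]=g^TMg,\qquad \mu(M)=\min_{0\ne u\in\mathbb Z^n}M[u].$$

The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $n$ and on any subscript shown.

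Given $A_0\in\Lambda$ and $A_1,A_2,\ldots\in\Lambda^+$, the convergents are

$$R_N=\langle A_0,\dots,A_N\rangle=A_0+\big(A_1+(\cdots+A_N^{-1})^{-1}\big)^{-1}.\tag{1}$$

**Definition:** The sequence $(A_k)$ is a *simple expansion* of $X$ if $R_N\to X$. Its number of correct decimals is $\ell_N=\max\{1,-\log_{10}\|X-R_N\|\}$, and its *order* is $\limsup\ell_N^{1/N}$.

The remainders are $X_0=X$ and $X_{k+1}=(X_k-A_k)^{-1}$. Put $D_k=\det X_k$. Two difficulties appear as soon as $n=2$.

**Example 1:** Both $2I$ and $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ are maximal among the integer matrices below $\begin{pmatrix}2.7&0.5\\0.5&2.7\end{pmatrix}$. There is no largest integer part.

**Example 2:** No element of $\Lambda^+$ lies below $\begin{pmatrix}1.2&0.6\\0.6&1.2\end{pmatrix}$. The diagonal leaves only $I$, and the difference is then indefinite. The same holds in a neighborhood of this matrix, so a remainder may have no continuation.

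The first theorem collects the elementary facts. Its ordering argument is that of [1], and part (b) uses Thompson's comparison of matrices [14].

**Theorem 1:**

(a) $R_0<R_2<\cdots<R_3<R_1$. If $R_N\to X$, then $X_k>A_k$ for all $k\ge0$.

Now suppose that $X_k>A_k$ for all $k\ge 0$. Then $X$ lies strictly between the even and odd convergents, and for $N\ge1$:

(b) If $X_N-A_N\le\theta X_N$ with $\theta\le1/2$, then $\|X-R_N\|\le2\theta\|X-A_0\|$.

(c) $\|X-R_N\|\ge(D_1\cdots D_{N+1})^{-2/n}$.

**Proof:** The map $Z\mapsto\langle A_0,\dots,A_{N-1},Z\rangle$ is strictly increasing for even $N$ and strictly decreasing for odd $N$. Later convergents are its values at matrices $Z>A_N$, and so is $X$ when $X_k>A_k$ for all $k$. This gives the orderings. If $R_N\to X$, then $X\ge R_2>A_0$ and $\langle A_1,\dots,A_N\rangle\to X_1$. Induction proves (a).

For (b), let $t=(1-\theta)^{-1}$. The relation $t^{-1}U\le V\le tU$ survives inversion of both matrices and addition of the same positive matrix to both. It holds for $(X_N,A_N)$, hence for $(X-A_0,R_N-A_0)$. Since $t-1\le2\theta$, (b) follows.

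For (c), put $T_k=\langle A_k,\dots,A_N\rangle$ and $H_N=\prod_{k=1}^N\det T_k$. From $X_k-T_k=X_{k+1}^{-1}(T_{k+1}-X_{k+1})T_{k+1}^{-1}$ and $X_N-T_N=X_{N+1}^{-1}$ we obtain

$$|\det(X-R_N)|=(H_ND_1\cdots D_{N+1})^{-1}.\tag{2}$$

When $N-k$ is even, $T_k\le X_k$. If also $k\ge2$, then

$$\det T_{k-1}\det T_k=\det(I+A_{k-1}T_k)\le\det(I+A_{k-1}X_k)=D_{k-1}D_k.$$

Pairing factors downward from $k=N$ gives $H_N\le D_1\cdots D_N$. Finally $D_{N+1}>\det A_{N+1}\ge1$. Q.E.D.

We shall use Minkowski's reduction theory [15]. Every $M\in\mathcal P$ has a reduced form $M[g]$ with $g\in GL_n(\mathbb Z)$. A reduced matrix with diagonal entries $m_i$ satisfies

$$\mu(M)=m_1\le\cdots\le m_n,\qquad M\ge c\operatorname{diag}(m_i),\qquad m_1\cdots m_n\lesssim\det M,\tag{3}$$

where $c=c(n)>0$. The reduced matrices form a fundamental domain $\mathcal F$ for $GL_n(\mathbb Z)/\pm I$. The part of $\mathcal F$ with $\det M\le D$ has volume $\lesssim D^{(n+1)/2}$.

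The measure $d\nu=(\det M)^{-(n+1)/2}dM$ is invariant under inversion and under all real congruences.

## III. Part II: The Matrix Algorithm

A rough count motivates the construction. Below a remainder of size $L$ there are about $L^d$ integer matrices. The determinants of the differences range up to $L^n$, so the smallest should be near $L^{n-d}=L^{-nb}$. After inversion and reduction, the next remainder should then have size $L^b$. If $b>1$, each step creates more room than it uses.

Let $n\ge4$. Fix smooth compactly supported probability densities for three independent variables: a symmetric matrix $V$ of size $n-1$ with $I<V<2I$, a vector $t\in\mathbb R^{n-1}$ with $|t|<1$, and a number $\lambda\in(1,2)$. For $0<\delta\le1$, let $\sigma_\delta$ be the density of

$$Y=\begin{pmatrix}V&Vt\\t^TV&V[t]+\delta\lambda\end{pmatrix}
=\begin{pmatrix}I&0\\t^T&1\end{pmatrix}\begin{pmatrix}V&0\\0&\delta\lambda\end{pmatrix}\begin{pmatrix}I&t\\0&1\end{pmatrix}.\tag{4}$$

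This density is smooth, and $\sigma_\delta\lesssim1/\delta$. On its support the eigenvalues of $Y$ are comparable to $1,\dots,1,\delta$.

Choose a large $L_0$ and define, for $k\ge0$,

$$\varepsilon_k=\frac1{k+10},\qquad K_{k+1}=L_k^{\,b-\varepsilon_k}=L_{k+1}^{1+\varepsilon_{k+1}},\qquad\delta_k=L_k^{-d+\varepsilon_k},\qquad\theta_k=L_k^{-\varepsilon_k/2}.\tag{5}$$

The ratio $\log L_{k+1}/\log L_k$ exceeds $5/4$ and tends to $b$. Hence, for some $c_0>0$,

$$\theta_k\le L_0^{-c_0(k+1)},\qquad(\log\theta_k^{-1})^{1/k}\to b.\tag{6}$$

Let $\pi_k(Y)=L_k^{-d}\sigma_{\delta_k}(Y/L_k)$. For $M\in\mathcal P$, let $g(M)$ be the first matrix that reduces $M$ in a fixed enumeration of $GL_n(\mathbb Z)$.

**Algorithm:** Put $Z_0=X$ and $g_0=I$. Stage $k$ has three steps, of which the first is omitted when $k=0$.

1. Draw $M$ from $\{Z_k/2\le M\le Z_k\}$ with probability proportional to $\nu$. Stop if $\mu(M)<K_k$. Otherwise put $g_k=g(M)$.
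2. Draw $Y_k$ from the coset $Z_k[g_k]+\Lambda$ with probability proportional to $\pi_k$. Stop if all the weights vanish.
3. Put $B_k=Z_k[g_k]-Y_k$ and $Z_{k+1}=Y_k^{-1}$.

The output is $A_k=B_k[\gamma_k]$, where $\gamma_0=I$ and $\gamma_{k+1}=g_{k+1}^{-1}\gamma_k^{-T}$. Only finitely many weights in step 2 are nonzero, and no choice is ever revised.

**Theorem 2:** Let $n\ge4$ and let $L_0$ be sufficiently large.

(a) A run that never stops gives a simple expansion of $X$ with $\|X-R_N\|\lesssim L_0\theta_N$ for $N\ge1$.

(b) If $X$ is uniformly distributed modulo $\Lambda$, the probability of ever stopping is $\lesssim L_0^{-c_0}$.

**Proof of (a):** For $k\ge1$, (3) gives $Z_k[g_k]\ge M[g_k]\ge cK_kI$, while $\|Y_k\|\lesssim L_k=\theta_k^2K_k$. For large $L_0$ it follows that $0<Y_k\le\theta_kZ_k[g_k]$ and $\theta_k\le1/2$. Thus $B_k\in\Lambda^+$. Induction gives $X_k=(B_k+Y_k)[\gamma_k]$, so $0<X_k-A_k\le\theta_kX_k$. Since $X-A_0=Y_0>0$ has norm $\lesssim L_0$, Theorem 1(b) applies. Q.E.D.

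Part (b) is proved in Appendix A.

## IV. Part III: The Most Efficient Expansion

The main result compares the algorithm with all simple expansions, however their terms are chosen.

**Theorem 3:** For Lebesgue almost every $X\in\mathcal S$:

(a) Every simple expansion of $X$ has order at most $\max\{1,(n-1)/2\}$.

(b) If $n\ge4$, then $X$ has a simple expansion with

$$\lim_{N\to\infty}\ell_N^{1/N}=\frac{n-1}2.$$

**Proof:** Part (a) is proved in Appendix B. By Theorem 2(b), the classes $X+\Lambda$ for which the algorithm stops with probability one have measure $\lesssim L_0^{-c_0}$. Let $L_0\to\infty$ through the integers. Almost every $X$ then has, for some $L_0$, a run that never stops. Theorem 2(a) and (6) give $\liminf\ell_N^{1/N}\ge b$ for this run, and (a) gives the matching upper limit. Q.E.D.

An exceptional set is unavoidable, even among matrices that have expansions. This follows from Liouville's argument.

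**Theorem 4:** If the entries of $X$ lie in a real number field of degree $q\ge2$, then every simple expansion of $X$ has order at most $q-1$.

**Proof:** Define integer matrices by $Q_{N+1}=I$, $Q_N=A_N$ and $Q_k=A_kQ_{k+1}+Q_{k+2}$. Then $T_k=Q_kQ_{k+1}^{-1}$, so $R_N=Q_0Q_1^{-1}$ and $\det Q_1=H_N$. The algebraic number $\det(XQ_1-Q_0)$ has a denominator independent of $N$. By (2), its absolute value is $(D_1\cdots D_{N+1})^{-1}$. Its conjugates are $O(H_N)$ because the $R_N$ are bounded. Taking the norm gives

$$D_1\cdots D_{N+1}\le C_X(D_1\cdots D_N)^{q-1}.$$

Now apply Theorem 1(c). Q.E.D.

**Example 3:** The matrix $\sqrt2\,I$ has the expansion $\langle I,2I,2I,\dots\rangle$. All its simple expansions have order one, whatever the size $n$.

## V. Part IV: Application To Square Roots And Riccati Equations

Consider the equation

$$FX+XF^T-XGX+Q=0,\qquad G,Q>0.\tag{7}$$

It has a unique solution $X>0$ [16]. The choice $F=0$, $G=I$, $Q=S$ gives $X=S^{1/2}$. The discrete implementation in [1] iterates a map

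$$\Phi(P)=P_0+A(W+P^{-1})^{-1}A^T,\qquad P_0,W>0.\tag{8}$$

**Corollary:** Fix $F$ and $G>0$. For almost every $Q>0$, the positive solution of (7) satisfies the conclusions of Theorem 3. In particular, so does $S^{1/2}$ for almost every $S>0$. For fixed $A$ and $W>0$ and almost every $P_0>0$, so does every positive fixed point of (8).

**Proof:** The matrices $Q$ and $P_0$ are smooth functions of the respective solutions. Smooth maps between open subsets of $\mathcal S$ carry null sets to null sets. Q.E.D.

The corollary says nothing about a particular rational equation. For such equations there is an exact result if the factor $A$ in (8) is allowed. When $A$ is invertible, $\Phi$ is the action on column spaces $\binom PI$ of the symplectic matrix

$$\mathbf M=\begin{pmatrix}I&P_0\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&A^{-T}\end{pmatrix}\begin{pmatrix}I&0\\W&I\end{pmatrix}.\tag{9}$$

Call $\Phi$ *unimodular* if $\mathbf M$ has integer entries. Two consecutive positive terms of a simple expansion give a unimodular map with $A=I$.

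**Theorem 5:** Let $F,G,Q$ in (7) be rational. The solution $X>0$ is a fixed point of a unimodular map (8) if and only if there is no nonzero $u\in\mathbb Z^n$ with $Xu\in\mathbb Z^n$.

This is a counterpart of Lagrange's periodicity theorem. The proof, in Appendix C, uses the classical link between periods and units (compare [7]).

**Example 4:** The matrix $S=\begin{pmatrix}4&6\\6&25\end{pmatrix}$ of [1] has square root $C/\sqrt5$, where $C=\begin{pmatrix}4&2\\2&11\end{pmatrix}$. By Theorem 4, it has no simple expansion of order above one. Since $161^2-5\cdot72^2=1$, it is fixed by the unimodular map with

$$\mathbf M=\begin{pmatrix}161I&72C\\360C^{-1}&161I\end{pmatrix}.$$

One step from $0$ and one from $\infty$ give $\frac{72}{161}C<S^{1/2}<\frac{161}{360}C$.

## VI. Summary and Conclusions

For $n\ge4$, almost every symmetric matrix has a continued fraction with positive definite integer terms after the first, and the best order of convergence is $(n-1)/2$. The choice of terms, which prevents a direct copy of Euclid's algorithm, is what makes this speed possible. It remains open whether almost every matrix of size two or three has a simple expansion. It also remains open which rational Riccati equations have solutions with simple expansions.

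## Appendix A

This appendix proves Theorem 2(b). Throughout, $n\ge4$ and $e(x)=e^{2\pi ix}$. Let $s_1\ge s_2$ be the two largest singular values of $\zeta\in\mathcal S$, and put $\hat\sigma_\delta(\zeta)=\int\sigma_\delta(Y)e(\operatorname{tr}\zeta Y)\,dY$.

**Lemma 1:** For every $p>0$,

$$|\hat\sigma_\delta(\zeta)|\lesssim_p(1+s_1)^{-b}(1+s_2)^{-p}(1+\delta s_1)^{-p}.$$

**Proof:** We may assume $s_1\ge1$. Write $\zeta=\begin{pmatrix}C&v\\v^T&a\end{pmatrix}$, and let $\psi,\chi,\varphi$ be the densities of $V,t,\lambda$. By (4), $\hat\sigma_\delta(\zeta)=\hat\varphi(\delta a)J$, where

$$J=\iint\psi(V)\chi(t)e(\Theta)\,dV\,dt,\qquad\Theta=\operatorname{tr}V(C+vt^T+tv^T+att^T).$$

The $t$-gradient of $\Theta$ is $2V(v+at)$, and its $V$-gradient is $C+vt^T+tv^T+att^T$. Hence $s_1\lesssim|a|+|\nabla\Theta|$ on the support. There is therefore a constant $\kappa>0$ such that $|a|\le\kappa s_1$ implies $|\nabla\Theta|\gtrsim s_1$. All derivatives of $\Theta$ are $O(s_1)$, so in this case repeated integration by parts gives $|J|\lesssim_ps_1^{-b-2p}$. This suffices.

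Suppose instead that $|a|>\kappa s_1$. Then $|\hat\varphi(\delta a)|\lesssim_p(1+\delta s_1)^{-p}$, and $v/a$ is bounded. Put $C'=C-vv^T/a$ and $z=V^{1/2}(t+v/a)$. Then

$$J=\int e(\operatorname{tr}VC')\left(\int f(V,z)e(a|z|^2)\,dz\right)dV,$$

where $f$ is smooth, with uniformly bounded support and derivatives. The Fourier transform of $e(a|z|^2)$ has constant modulus $(2|a|)^{-b}$. By Parseval's identity, the inner integral and each of its $V$-derivatives are $O(|a|^{-b})$. Integration by parts in $V$ gives $|J|\lesssim_p|a|^{-b}(1+\|C'\|)^{-p}$. Finally, $\zeta-\operatorname{diag}(C',0)$ has rank one, so $s_2\le\|C'\|$. Q.E.D.

**Lemma 2:** Let $0<y\le x$ and $\rho=(x/y)^{1/2}$. The number of nonzero $\zeta\in\Lambda$ with $s_1\le x$ and $s_2\le y$ is

$$\lesssim\sum_{r=1}^ny^{r(n+1)/2}\rho^{\,n+r}.$$

**Proof:** For a unit vector $\xi$, put $M_\xi=3y(I+\rho^2\xi\xi^T)$. Let $\mathcal N(\xi)$ count the nonzero $\zeta\in\Lambda$ with $-M_\xi\le\zeta\le M_\xi$.

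Let $\zeta$ be one of the matrices in the lemma, with a unit eigenvector $\xi_0$ corresponding to $s_1$. If $|\xi-\xi_0|\le1/\rho$, then

$$|\zeta[z]|\le x(\xi_0\cdot z)^2+y|z|^2\le2x(\xi\cdot z)^2+3y|z|^2\le M_\xi[z].$$

The required number is therefore $\lesssim\rho^{n-1}\int\mathcal N(\xi)\,d\xi$, where $d\xi$ is uniform probability on the sphere.

In a reduced basis for $M_\xi$, the matrices counted by $\mathcal N(\xi)$ satisfy $|\zeta_{ij}|\le\sqrt{m_im_j}$. Let $r$ be the number of indices with $m_i\ge1$. If $r=0$, then $\mathcal N(\xi)=0$. Otherwise

$$\mathcal N(\xi)\lesssim\prod_{i>n-r}m_i^{(n+1)/2}.$$

Let $\Gamma$ be the lattice generated by the first $n-r$ basis vectors. Denote its Euclidean covolume by $H(\Gamma)$, with $H(0)=1$, and the orthogonal projection of $\xi$ onto its span by $\xi_\Gamma$. Its Gram determinant for $M_\xi$ is

$$(3y)^{n-r}H(\Gamma)^2(1+\rho^2|\xi_\Gamma|^2),$$

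and this is at most $m_1\cdots m_{n-r}$ by Hadamard's inequality. Since $\det M_\xi=(3y)^n(1+\rho^2)$, (3) gives

$$\mathcal N(\xi)\lesssim\sum_{r=1}^n\ \sum_{\operatorname{rank}\Gamma=n-r}\left(\frac{y^r\rho^2}{H(\Gamma)^2(1+\rho^2|\xi_\Gamma|^2)}\right)^{(n+1)/2}.$$

The set $|\xi_\Gamma|\le\tau$ has measure $\lesssim\tau^{n-r}$. Consequently

$$\int(1+\rho^2|\xi_\Gamma|^2)^{-(n+1)/2}d\xi\lesssim\rho^{-(n-r)}.$$

Each $\Gamma$ has a basis whose lengths have product $\lesssim H(\Gamma)$. Thus

$$\sum_\Gamma H(\Gamma)^{-(n+1)}\lesssim\Big(\sum_{0\ne z\in\mathbb Z^n}|z|^{-(n+1)}\Big)^{n-r}<\infty.$$

It follows that $\int\mathcal N\lesssim\sum_ry^{r(n+1)/2}\rho^{r+1}$. Q.E.D.

**Lemma 3:** Let $L\ge2$ and $L^{-d}\le\delta\le1$. For $T\in\mathcal S/\Lambda$, put $\Pi(T)=\sum_{Y\in T}L^{-d}\sigma_\delta(Y/L)$. Then

$$\int_{\mathcal S/\Lambda}(\Pi-1)^2\lesssim(\delta L^d)^{-1}+L^{-1}.$$

**Proof:** By Parseval's identity, the integral is $\sum|\hat\sigma_\delta(L\zeta)|^2$ over the nonzero elements of the dual lattice. These satisfy $2\zeta\in\Lambda$. Group them according to powers of two $1\le u\le s$ with

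$$s\le1+s_1(L\zeta)<2s,\qquad u\le1+s_2(L\zeta)<2u.$$

By Lemma 2 with $x=4s/L$ and $y=4u/L$, each group has $\lesssim u^d\sum_rL^{-r(n+1)/2}s^{(n+r)/2}$ members. Apply Lemma 1 with $p=d$ and sum over $u$. The result is

$$\lesssim\sum_{r=1}^nL^{-r(n+1)/2}\sum_ss^{(r-n+2)/2}(1+\delta s)^{-2d}.$$

The term $r=n$ is $\lesssim(\delta L^d)^{-1}$. The term $r=n-1$ is

$$\lesssim L^{-(n^2-1)/2}\delta^{-1/2}\le L^{-(n+1)(n-2)/4}\le L^{-1}.$$

Each remaining term is $\lesssim L^{-(n+1)/2}\log(2/\delta)\lesssim L^{-1}$. Q.E.D.

**Proof of Theorem 2(b):** Fix $N$, and count only stops that occur no later than step 1 of stage $N$. Let $u_k(Z)$ be the probability of such a stop when stage $k$ begins with $Z_k=Z$. Let $w_k(T)$ be the corresponding probability when step 2 of stage $k$ begins with the coset $T$. Put $\beta_k=\int_{\mathcal S/\Lambda}w_k$, so that $\beta_N=0$. We shall prove

$$\beta_k\lesssim\theta_k+\beta_{k+1}\qquad(0\le k<N).\tag{A.1}$$

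Write $L=L_k$, $\delta=\delta_k$, $\varepsilon=\varepsilon_k$ and $K=K_{k+1}$. The definition of step 2 gives

$$\Pi(T)w_k(T)=\sum_{Y\in T}\pi_k(Y)u_{k+1}(Y^{-1}).$$

Also $w_k\le|1-\Pi|+\Pi w_k$, because $0\le w_k\le1$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\beta_k\lesssim\theta_k+\int\pi_k(Y)u_{k+1}(Y^{-1})\,dY.\tag{A.2}$$

On the support of $\pi_k$, the determinant is comparable to $L^n\delta$. Hence $\pi_k(Y)\,dY\lesssim\delta^b\,d\nu(Y)$.

Let $\Omega$ consist of the matrices whose ordered eigenvalues lie within a fixed factor of $L^{-1},\dots,L^{-1},(L\delta)^{-1}$. Choose the factor so that $\Omega$ contains every $M$ that step 1 of stage $k+1$ can draw. The map $M\mapsto(LM)^{-1}$ carries $\Omega$ to a bounded set on which the determinant is comparable to $\delta$. Each line parallel to $I$ meets this set in length $O(\delta)$, so its volume is $O(\delta)$. Therefore

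$$\nu(\Omega)\lesssim\delta^{-b}.\tag{A.3}$$

All intervals $\{M\le Z\le2M\}$ and $\{Z/2\le M\le Z\}$ have the same finite $\nu$-measure. Insert the definition of step 1 and interchange the integrations. The integral in (A.2) is then

$$\lesssim\delta^b\nu\{M\in\Omega:\mu(M)<K\}+\delta^b\int_{M\in\Omega,\ \mu(M)\ge K}\ \int_{M\le Z\le2M}w_{k+1}\big(Z[g(M)]+\Lambda\big)\,d\nu(Z)\,d\nu(M).\tag{A.4}$$

Consider the first term. Both $\Omega$ and $\nu$ are invariant under rotations, so the leading eigenvector $\xi$ of $M$ is uniformly distributed. Moreover,

$$M[z]\gtrsim L^{-1}\big(|z|^2+\delta^{-1}(\xi\cdot z)^2\big).$$

Put $\rho=(LK)^{1/2}$. If $\mu(M)<K$, some nonzero integer vector has $|z|\lesssim\rho$ and $|\xi\cdot z|\lesssim\rho\sqrt\delta$. The proportion of such $M$ in $\Omega$ is

$$\lesssim\sum_{0<|z|\lesssim\rho}\frac{\rho\sqrt\delta}{|z|}\lesssim\rho^n\sqrt\delta=L^{-(n-1)\varepsilon/2}\le\theta_k.$$

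By (A.3), the first term of (A.4) is $\lesssim\theta_k$.

In the second term, put $M'=M[g(M)]$ and $Z'=Z[g(M)]$. By (3), $M'\ge cKI\ge2nI$ when $L_0$ is large. Every unit cube of $\Lambda$ that meets $\{M'\le Z'\le2M'\}$ therefore lies in $\{M'/2\le Z'\le3M'\}$. There are $\lesssim(\det M')^{(n+1)/2}$ such cubes. The Lebesgue integral of $w_{k+1}$ over each is $\beta_{k+1}$, and the density of $\nu$ on the original interval is at most $(\det M')^{-(n+1)/2}$. Thus the inner integral is $\lesssim\beta_{k+1}$. Together with (A.3), this proves (A.1).

Iteration gives $\beta_0\le\sum_{k<N}C^{k+1}\theta_k$, with $C$ depending only on $n$. By (6), this is $\lesssim L_0^{-c_0}$ for large $L_0$, uniformly in $N$. Let $N\to\infty$. Q.E.D.

## Appendix B

This appendix proves Theorem 3(a), for any $n\ge1$. Let

$$\mathcal E=\{Z\in\mathcal P:Z>A\text{ for some }A\in\Lambda^+\}.$$

On $\mathcal E$ we have $\mu(Z)>1$ and $\det Z>1$. Every remainder $X_k$ with $k\ge1$ of a simple expansion lies in $\mathcal E$. We first count the possible predecessors of a remainder.

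**Lemma 4:** For $Z\in\mathcal E$ and $D\ge1$,

$$\#\{A\in\Lambda^+:\det(A+Z^{-1})\le D\}\lesssim D^n(\det Z)^b\log^{2n}(2D\det Z).$$

**Proof:** Give $\mathbb R^n$ the norm $|h|=(Z^{-1}[h])^{1/2}$. In this norm $\mathbb Z^n$ has covolume $\Delta=(\det Z)^{-1/2}$. By (3), the basis dual to a reduced basis for $Z$ has vectors of length $O(1)$. A ball of radius $U\ge1$ therefore contains $\lesssim U^n/\Delta$ integer points.

For each $A$ being counted, choose a reduced basis $h_1,\dots,h_n$ for $X=A+Z^{-1}$. Round $X[h_i]^{1/2}$ up to a power of two $U_i$. Then

$$1\le U_1\le\cdots\le U_n,\qquad\prod U_i\lesssim D^{1/2},\qquad|h_i|\le U_i.$$

Round the distance from $h_i$ to $E_i=\operatorname{span}(h_1,\dots,h_{i-1})$ up to a power of two $\rho_i$. Then $\rho_i\le U_i$, and $\prod\rho_i$ is comparable to $\Delta$. In particular $\rho_i\gtrsim\Delta D^{-1/2}$. There are $\lesssim\log^{2n}(2D\det Z)$ possible lists $(U_i,\rho_i)$. Fix one.

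Given $h_1,\dots,h_{i-1}$, let $\Sigma$ be the set of integer vectors $h\notin E_i$ with $|h|\le U_i$ and $\operatorname{dist}(h,E_i)\le\rho_i$. We claim that

$$\#\Sigma\lesssim\rho_iU_i^{n-1}/\Delta.\tag{B.1}$$

If $\Sigma$ is nonempty, some integer multiple $w$ of one of its elements has distance from $E_i$ in $(2\rho_i,3\rho_i]$. For each integer $0\le j\le U_i/\rho_i$, subtract an integer combination of $h_1,\dots,h_{i-1}$ from $jw$ to obtain a vector $w_j$ of length $O(U_i)$. The translates $\Sigma+w_j$ are disjoint, as their projections orthogonal to $E_i$ show. They lie in a ball of radius $O(U_i)$. Hence $(U_i/\rho_i)\#\Sigma\lesssim U_i^n/\Delta$, which is (B.1).

Multiplying (B.1) over $i$ shows that there are $\lesssim\Delta^{1-n}D^b=(D\det Z)^b$ possible bases. Given the basis, $A$ is determined by the integers $h_i^TAh_j$, whose absolute values are at most $U_iU_j$. These have $\lesssim D^{(n+1)/2}$ possibilities. Since $b+(n+1)/2=n$, the lemma follows. Q.E.D.

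**Proof of Theorem 3(a):** Fix $0<\varepsilon<1/4$. Dyadic summation of Lemma 4 gives

$$\sum_{A\in\Lambda^+}\det(A+Z^{-1})^{-n-2\varepsilon}\lesssim_\varepsilon(\det Z)^{b+\varepsilon}\qquad(Z\in\mathcal E).\tag{B.2}$$

Put $s=(n+3)/2-\varepsilon$ and $\tau=b-1+3\varepsilon$, so that $s+\tau=n+2\varepsilon$. Define

$$f_1(Z)=1_{\mathcal E}(Z)(\det Z)^{1-2\varepsilon},\qquad f_{N+1}(Z)=(\det Z)^{-\tau}\sum_{A\in\Lambda^+,\ A<Z}f_N\big((Z-A)^{-1}\big).$$

These functions are nonnegative, invariant under $GL_n(\mathbb Z)$, and zero outside $\mathcal E$. Let

$$I_N=\int_{\mathcal F}f_N(Z)(\det Z)^{-s}\,dZ.$$

The integrand of $I_1$ is $1_{\mathcal E}(\det Z)^{-(n+1)/2-\varepsilon}$. Thus $I_1$ is finite by Minkowski's volume estimate.

The group $GL_n(\mathbb Z)/\pm I$ acts by simultaneous congruence on pairs $(Y,A)\in\mathcal P\times\Lambda^+$. It preserves the product of Lebesgue and counting measure. Each of the conditions $Y+A\in\mathcal F$ and $Y\in\mathcal F$ defines a fundamental domain for this action. Hence

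$$I_{N+1}=\int_{\mathcal F}f_N(Y^{-1})\sum_{A\in\Lambda^+}\det(A+Y)^{-n-2\varepsilon}\,dY.$$

Apply (B.2) and substitute $Z=Y^{-1}$. This substitution takes $\mathcal F$ to another fundamental domain, and $dY=(\det Z)^{-n-1}dZ$. Since $b+\varepsilon-n-1=-s$, we obtain $I_{N+1}\le C_\varepsilon I_N$.

It follows that $\sum_N(2C_\varepsilon)^{-N}f_N$ is finite almost everywhere on $\mathcal F$, and by invariance almost everywhere on $\mathcal P$. There are countably many choices of $A_0$, and $X\mapsto(X-A_0)^{-1}$ is a diffeomorphism from $\{X>A_0\}$ onto $\mathcal P$. For almost every $X$, therefore, every simple expansion satisfies

$$(D_1\cdots D_N)^{-\tau}D_{N+1}^{1-2\varepsilon}\le f_{N+1}(X_1)\le e^{O(N)}.$$

The first inequality holds because the expansion supplies one term of the sum defining $f_{N+1}(X_1)$.

Put $\eta_N=\log(D_1\cdots D_N)\ge0$. Then

$$\eta_{N+1}\le\alpha\,\eta_N+O(N),\qquad\alpha=1+\frac{\max(\tau,0)}{1-2\varepsilon}.$$

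Thus $\eta_N=O(N^2\alpha^N)$, and Theorem 1(c) bounds the order by $\alpha$. Let $\varepsilon\to0$ along a sequence. Then $\alpha\to\max(1,b)$. Q.E.D.

## Appendix C

**Proof of Theorem 5:** Suppose a unimodular $\Phi$ fixes $X$. The middle factor in (9) preserves the form $x\cdot y$ on vectors $\binom xy$. The outer factors show that $\mathbf M$ strictly increases this form on nonzero vectors. If the column space of $\binom XI$ contained a nonzero integer vector $v$, it would contain all the integer vectors $\mathbf M^{-j}v$. Their values of $x\cdot y$ would form a strictly decreasing infinite sequence of positive integers. This is impossible.

Conversely, suppose that this column space contains no nonzero integer vector. We use the following standard facts about (7) [16]. The Hamiltonian matrix

$$\mathbf H=\begin{pmatrix}F&Q\\G&-F^T\end{pmatrix}$$

has no imaginary eigenvalues, and its spectrum is symmetric under $\lambda\mapsto-\lambda$. Its invariant subspaces for the right and left half-planes are the column spaces of $\binom XI$ and $\binom{X'}I$, with $X'<0$.

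Let $f$ be an irreducible factor over $\mathbb Q$ of the characteristic polynomial. If all roots of $f$ lay in the right half-plane, $\ker f(\mathbf H)$ would be a nonzero rational subspace of the column space of $\binom XI$. If all lay in the left half-plane, the same argument would apply to $f(-s)$. So $f$ has roots in both.

By Dirichlet's unit theorem, the logarithms of units of $\mathbb Q[s]/(f)$ form a full lattice in the hyperplane given by the norm relation. There is therefore a unit of modulus greater than one at the roots on the right and less than one at those on the left. By the Chinese remainder theorem, one polynomial $p\in\mathbb Q[s]$ represents such a unit for every $f$.

Put $\mathbf U=p(\mathbf H)p(-\mathbf H)^{-1}$. This rational matrix is symplectic, because the symplectic adjoint of $p(\mathbf H)$ is $p(-\mathbf H)$. Its eigenvalues $p(\lambda)/p(-\lambda)$ are algebraic units. Its expanding subspace is the column space of $\binom XI$, and its contracting subspace is that of $\binom{X'}I$.

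The characteristic polynomial of $\mathbf U$ has integer coefficients, and $\det\mathbf U=1$. Hence $\mathbf U$ is an automorphism of the lattice $\sum_{j\ge0}\mathbf U^j\mathbb Z^{2n}$. It permutes the finitely many sublattices of any given index, so some power of $\mathbf U$ preserves $\mathbb Z^{2n}$.

Write $\mathbf U^j=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}$. The column space of $\binom0I$ is transversal to the contracting subspace, so its image under $\mathbf U^j$ tends to the expanding subspace. For large $j$, then, $U_{22}$ is invertible, and $\mathbf U^j$ has the form (9) with

$$P_0=U_{12}U_{22}^{-1}\to X,\qquad A=U_{22}^{-T},\qquad W=U_{22}^{-1}U_{21}.$$

Similarly, $\mathbf U^{-j}$ carries the column space of $\binom I0$ to that of $\binom I{-W}$, which tends to the contracting subspace. Thus $W\to-(X')^{-1}>0$. Choose a large $j$ for which $\mathbf U^j$ has integer entries. Then $P_0,W>0$, and the corresponding unimodular map fixes $X$. Q.E.D.
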